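# Optimal Control Regions for an Alien Predator Population at High Elimination Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predators in a planar habitat are removed at rate $\gamma$ from a subregion. One pays for the damage they cause and for the area and perimeter of the subregion. We solve this shape optimization problem, posed by Aniţa, Capasso and Dimitriu, asymptotically as $\gamma\to\infty$ with all other data fixed. Predation may be local or nonlocal, and its initial rate is assumed nonzero. To leading order, the minimal cost is an explicit multiple of $(\log\gamma/\gamma)^{1/4}$. Apart from a negligible part of its perimeter, an optimal region consists of nearly circular components of one explicit radius, whose density obeys a square-root law. When the prey starts below its carrying capacity, we also compute the loss incurred by optimizing the linearized damage.

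For Hölder continuous data giving a positive density of discs, we find two further terms of the cost and show that the discs form a triangular lattice around most of their centres. The exact third term and the lattice statement use the universal optimality of the triangular lattice, which we quote from a recent preprint.

**Keywords:** Regional control; prey-predator system; perimeter cost; crushed ice; triangular lattice.

## 1. Setting of the problem

We study the densities $h$ of a prey and $p$ of a predator in a smooth bounded domain $\Omega\subset\mathbb R^2$:
$$
\begin{cases}
\partial_th-d_1\Delta h=r(x)h-\rho(x)h^2-h\,Bp & \text{in }\Omega\times(0,\infty),\\
\partial_tp-d_2\Delta p=-a(x)p+c_0h\,Bp-\gamma\chi_\omega p & \text{in }\Omega\times(0,\infty),\\
\partial_\nu h=\partial_\nu p=0&\text{on }\partial\Omega\times(0,\infty),\\
h(\cdot,0)=h_0,\quad p(\cdot,0)=p_0&\text{in }\Omega .
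\end{cases}\tag{1}
$$
The constants $d_1,d_2,c_0$ are positive, $\omega\subset\Omega$ is the control region, and $\gamma$ is the elimination rate. Our standing assumptions are the following.

**(A1)** $r,\rho,a,h_0,p_0\in L^\infty(\Omega)$, the functions $r,\rho$ have positive lower bounds, and $h_0,p_0\ge0$.

**(A2)** $B$ is a positivity preserving bounded linear operator on $L^2(\Omega)$ and on $L^\infty(\Omega)$. Its adjoint satisfies $B^*1\in L^\infty(\Omega)$ and $p_0B^*h_0\not\equiv0$.

The two conditions on $B^*$ are added to those of [3]. The second says that some predation takes place at time zero. The first holds in both main examples of [3].

CASE 1. $By=cy$ with $c\geq0$ bounded. Then $B^*h_0=ch_0$.

CASE 2. $(By)(x)=\int_\Omega\kappa(x,x')y(x')dx'$ with $\kappa\ge0$ bounded. Then $(B^*h_0)(x)=\int_\Omega\kappa(x',x)h_0(x')dx'$ measures the prey within reach of a predator at $x$.

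For $\theta,\alpha,\beta>0$, Aniţa, Capasso and Dimitriu [3] proposed the problem
$$
\text{Minimize}\quad \tilde J(\omega)=\theta\int_0^\infty\!\!\int_\Omega h\,Bp\,dx\,dt+\alpha|\omega|+\beta\operatorname{Per}(\omega).\tag{$\tilde{\mathbf P}$}
$$
They replaced it by a linearized problem $(\mathbf P)$, whose cost $J$ has $K\,By$ in place of $h\,Bp$. Here $K$ is the positive steady state of the prey alone, and $y$ solves the predator equation with $h\equiv K$. They then treated a mollified version of $(\mathbf P)$ numerically.

We admit all measurable $\omega$, and $\operatorname{Per}$ is the perimeter relative to $\Omega$. Our competitors will be finite unions of discs compactly contained in $\Omega$. The results are therefore unchanged if only smooth open sets are admitted, or if $\partial\omega\cap\partial\Omega$ is charged too.

The rate $\gamma$ does not appear in the price of the intervention. This suggests a question: *what does a more efficient control save, and what does the best region look like when $\gamma$ is large?*

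Put $d=d_2$ and
$$
f=\sqrt{\tfrac\theta\beta\,p_0\,B^*h_0},\qquad F=\int_\Omega f\,dx,
$$
$$
L=\tfrac38\log\gamma,\qquad \varepsilon=\Big(\frac{3\log\gamma}{d\gamma}\Big)^{1/4},\qquad R=4\Big(\frac{d}{3\gamma\log\gamma}\Big)^{1/2},\qquad q=\frac{2\pi R}{\varepsilon},\qquad b=\frac18\log\frac{\pi^4L}{2d}.
$$
These numbers satisfy
$$
q=\frac{\pi d\varepsilon}{L},\qquad \frac{q^2}{\pi\gamma R^2}=\frac{q^2L}{2\pi d}=\frac{\varepsilon q}{2},\qquad \log\frac{\sqrt q}{R}=L+b. \tag{2}
$$
Unless stated otherwise, limits are taken as $\gamma\to\infty$ with all other data fixed.

**Theorem 1.1.** *Under (A1) and (A2),*
$$
\inf\tilde J=(2+o(1))\,\beta\varepsilon F=(2+o(1))\sqrt{\theta\beta}\,\Big(\frac{3\log\gamma}{d\gamma}\Big)^{1/4}\int_\Omega\sqrt{p_0\,B^*h_0}\,dx .
$$

**Definition.** A family $(\omega_\gamma)$ is *asymptotically optimal* if $\tilde J(\omega_\gamma)\le\inf\tilde J+o(\varepsilon)$. It is *sharply optimal* if $\tilde J(\omega_\gamma)\le\inf\tilde J+o(\varepsilon/L)$. Exact minimizers have both properties.

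**Theorem 1.2.** *Assume (A1), (A2), and let $(\omega_\gamma)$ be asymptotically optimal. Then the damage and the perimeter each account for half of the cost in the limit. Moreover, $\omega_\gamma$ has connected components $E_1,\dots,E_N$, in the measure-theoretic sense of [1], and there are points $x_1,\dots,x_N\in\Omega$, such that:*

1. *$|E_i\,\triangle\, D(x_i,R)|=o(R^2)$ and $\operatorname{Per}(E_i)=(2\pi+o(1))R$ uniformly in $i$, where $D(x,R)$ is the disc of centre $x$ and radius $R$;*
2. *the rest of $\omega_\gamma$ has perimeter $o(\operatorname{Per}(\omega_\gamma))$;*
3. *$q\sum_i\delta_{x_i}\rightharpoonup f\,dx$, and in particular $N\sim\frac{F}{8\pi}\gamma^{1/4}\big(\frac3d\log\gamma\big)^{3/4}$.*

To leading order, the radius of the discs depends neither on the prices nor on the interaction of the two species. These determine only how many discs there are and where they go.

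The next terms of the cost determine the arrangement of the discs. For them we assume:

**(A3)** $h_0$, $p_0$ and $f$ are Hölder continuous on $\overline\Omega$, and $f>0$ on $\overline\Omega$.

Let $\Lambda$ be the triangular lattice of density one, and put
$$G_t(x)=\frac{e^{-|x|^2/4t}}{4\pi t},\qquad \Theta(t)=\sum_{n\in\Lambda}G_t(n).$$
We use the following case of the Cohn–Kumar conjecture [7], proved in the preprint [14].

**(U)** *If $X\subset\mathbb R^2$ is a periodic point set of density $m$ and $t>0$, then the average over $x\in X$ of $\sum_{x'\in X}G_t(x-x')$ is at least $m\,\Theta(mt)$.*

The mean-zero Green function of $-\Delta$ on $\mathbb R^2/\Lambda$ equals $\frac1{2\pi}(-\log|x|+W+O(|x|^2))$ near $0$. Kronecker's limit formula gives
$$W=-\log\frac{\sqrt3\,\Gamma(1/3)^3}{2\sqrt2\,\pi}\approx-1.321 .$$
With $C_E$ denoting Euler's constant, put $W_0=-\frac12(1+C_E+\log\pi)\approx-1.361$ and
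$$\Xi(w)=\Big(b+\frac14+w\Big)F-\frac12\int_\Omega f\log f\,dx .$$

**Theorem 1.3.** *Assume (A1)–(A3).*

*(a) Independently of (U),*
$$2F+\frac{\Xi(W_0)-o(1)}{2L}\le\frac{\inf\tilde J}{\beta\varepsilon}\le 2F+\frac{\Xi(W)+o(1)}{2L}.$$

*(b) Given (U), the lower bound holds with $W$ in place of $W_0$. Moreover, let $(\omega_\gamma)$ be sharply optimal. Then there is an exceptional set of $o(N)$ indices such that, for any choice of $i=i(\gamma)$ outside it, the measures*
$$\sum_{j=1}^N\delta_{\sqrt{f(x_i)/q}\,(x_j-x_i)}$$
*are locally bounded, and each of their vague limit points is the counting measure of a rotation of $\Lambda$.*

All three theorems hold for $(\mathbf P)$ with $K$ in place of $h_0$. In the proofs, one reads $(K,y)$ for $(h,p)$.

Regional control with area and perimeter costs was studied in [2, 3] through shape derivatives and descent algorithms, which do not identify the optimal value or shape. The benefit of fragmenting a region in pest control appears in [9]. The efficiency of many small absorbers is the classical crushed ice effect [6, 16]. For the optimal placement of many absorbing balls we refer to [5] and, in heterogeneous media, to [11]. There the traps are prescribed, whereas here their number, size and shape are unknown. A hexagonal pattern for a different torsion problem is obtained in [4].

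The closest results in form are those of Muratov [12] and of Goldman, Muratov and Serfaty [10] on droplets in the Ohta–Kawasaki model. We owe to them the plan of separating the energy of each component from the interaction energy. In their setting the background is uniform and the charge of a component is its area. Here the cost comes from a nonlinear, nonlocal evolution in a heterogeneous habitat, and the charge is an unknown flux. Heat kernels were used to pass from Gaussian to Coulomb energies by Petrache and Serfaty [15], and in [14].

Theorem 1.1 is proved in Section 2. Section 3 contains the proof of Theorem 1.2 and a comparison of $(\mathbf P)$ with $(\tilde{\mathbf P})$. Theorem 1.3 is proved in Section 4. Final remarks follow, and three auxiliary lemmas are collected in the Appendix.

## 2. Proof of Theorem 1.1

The letters $C,c$ denote positive constants independent of $\gamma$. Functions on $\Omega$ are extended by zero, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ refer to $L^2$.

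Let $A_\omega=-d\Delta+\gamma\chi_\omega$ with Neumann conditions on $\partial\Omega$. Let $\mu(\omega)$ be its lowest eigenvalue, and put $v_\omega(\cdot,t)=e^{-tA_\omega}1\in[0,1]$. For $E\subset\mathbb R^2$, define $\bar A_E$ and $\bar v_E$ in the same way on the whole plane. Put
$$\Pi(t)=\frac\theta\beta\int_\Omega h\,Bp\,dx,\qquad\text{so that}\qquad \frac{\tilde J(\omega)}\beta=\int_0^\infty\Pi\,dt+\operatorname{Per}(\omega)+\frac\alpha\beta|\omega| .$$

We write $\varpi$ for bounded nondecreasing functions with $\varpi(0+)=0$ that are *independent of $\gamma$, $\omega$ and $E$*. By Lemma 1 of the Appendix, for each fixed $\phi\in L^\infty(\Omega)$,
$$\Big|\langle\phi,e^{-t\bar A_E}\phi\rangle-\int\phi^2\bar v_E\,dx\Big|\le\varpi(t),\tag{3}$$
$$\Big|\Pi(t)-\int f^2v_\omega\,dx\Big|\le\varpi(t)\quad(t\le1),\tag{4}$$
$$0\le\Pi(t)\le Ce^{(C-\mu(\omega))t}.\tag{5}$$
Under (A3), and for $\phi=f$, we may take $\varpi(t)\le Ct^c$. Also, if $U\subset\Omega$ is open and $\omega\cap U=E\cap U$, then
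$$|v_\omega-\bar v_E|(x,t)\le\min\Big\{1,\frac{4d\,t}{\operatorname{dist}(x,\partial U)^2}\Big\},\qquad x\in U.\tag{6}$$
Finally, we recall the exponential integral identity
$$2\pi\int_0^\tau G_t(x)\,dt=-\log|x|+c_\tau+\frac12\int_0^{|x|^2/4\tau}\frac{1-e^{-s}}{s}ds,\qquad c_\tau=\frac{\log 4\tau-C_E}2.\tag{7}$$

### The upper bound

Fix $\eta>0$, or take $\eta=0$ if (A3) holds. Tile the plane by squares $Q$ of side $\ell=\varepsilon^{1/4}$, and note that $R\ll\sqrt q\ll\ell$. For each $Q$ meeting $\Omega$, let $f_Q$ be the mean of $f$ on $Q\cap\Omega$, and put
$$m_Q=f_Q+\eta,\qquad E_Q=\sqrt{q/m_Q}\;\Lambda+D(0,R).$$
Let $\omega$ be the union over $Q$ of those discs of $E_Q$ whose closures lie in the interior of $Q\cap\Omega$. Each disc has perimeter $\varepsilon q$, so counting them gives
$$\operatorname{Per}(\omega)\le\varepsilon\big(F+\eta|\Omega|+C\gamma^{-c}\big),\qquad|\omega|\le C\varepsilon R.\tag{8}$$

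We first show that $\mu(\omega)\ge c/\varepsilon$. For each disc $D$ of $\omega$, let $D'$ be the concentric disc of radius $C\sqrt q$. By the interior ball property of $\Omega$, the discs $D'$ cover $\Omega$ if $C$ is large. They have bounded overlap.

The means of a function $u$ over $D$ and $D'$ differ by at most $C\sqrt L\,\|\nabla u\|_{L^2(D')}$. Poincaré's inequality and (2) therefore give
$$\int_{D'}u^2\le CqL\int_{D'}|\nabla u|^2+\frac{Cq}{R^2}\int_Du^2\le C\varepsilon\Big(\int_{D'}|\nabla u|^2+\gamma\int_Du^2\Big).$$
Apply this to an $H^1(\mathbb R^2)$ extension of $u\in H^1(\Omega)$ and sum. We obtain $\|u\|^2\le C\varepsilon(\|u\|_{H^1(\Omega)}^2+\gamma\int_\omega u^2)$, which proves the claim for large $\gamma$.

Let $w_Q=\int_0^\infty\bar v_{E_Q}dt$. This is the periodic solution of $\bar A_{E_Q}w_Q=1$. The square $Q$ is covered by $(1+O(\sqrt q/\ell))m_Q|Q|/q$ period cells, so Lemma 2 gives
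$$m_Q^2\int_Qw_Q\le\varepsilon m_Q|Q|\Big(1+\frac{b+\frac14+W-\frac12\log m_Q}{2L}+C\gamma^{-c}\Big).\tag{9}$$

If $Q\subset\Omega$, then $\omega$ and $E_Q$ agree in the concentric square of side $\ell-6R$. By (6),
$$\int_Q|v_\omega-\bar v_{E_Q}|\,dx\le C\ell(R+\sqrt t).$$
The squares meeting $\partial\Omega$ have total area $O(\ell)$. Let $f^\ell$ be the step function with values $f_Q$, and let $1\le M\le1/\varepsilon$. Using (4) for $t\le M\varepsilon$ and (5) for $t>M\varepsilon$, we find
$$\int_0^\infty\Pi\,dt\le\sum_{Q\subset\Omega}m_Q^2\int_Qw_Q+CM\varepsilon\Big(\varpi(M\varepsilon)+\|f-f^\ell\|_{L^1(\Omega)}+\ell+\frac{\sqrt{M\varepsilon}}\ell\Big)+C\varepsilon e^{-cM}.$$

Combine this with (8) and (9). Letting $\gamma\to\infty$, then $M\to\infty$, then $\eta\to0$, we get $\inf\tilde J\le(2+o(1))\beta\varepsilon F$. Under (A3), the choice $\eta=0$, $M=L^2$ gives
$$\frac{\inf\tilde J}{\beta\varepsilon}\le2F+\frac{\Xi(W)}{2L}+C\gamma^{-c}.\tag{10}$$

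### The lower bound

Let $\omega=\omega_\gamma$ be any family of regions with cost $O(\varepsilon)$.

*Step 1: passage to the plane.* Since $\alpha>0$, we have $|\omega|\to0$. The relative isoperimetric inequality then gives $|\omega|\le C\varepsilon^2$. By the coarea formula there is $s\in(\sqrt\varepsilon,2\sqrt\varepsilon)$ such that cutting $\omega$ along the boundary of
$$U=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>s\}$$
creates new boundary of length at most $C\varepsilon^{3/2}$. Thus $E=\omega\cap U$ satisfies
$$\operatorname{Per}(E)\le\operatorname{Per}(\omega)+C\varepsilon^{3/2}.\tag{11}$$

For later use we allow slightly more generality. Let $0\le\phi\in L^\infty(\Omega)$, $\phi\not\equiv0$. Let $\Pi\ge0$ be any function that satisfies $\int_0^\infty\Pi\,dt\le C\varepsilon$ and (4) with $\phi$ in place of $f$. For $\lambda\in[\varepsilon,1]$ put
$$k=\lambda/\varepsilon,\qquad I=\langle\phi,(\bar A_E+k)^{-1}\phi\rangle.$$
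By (6), $\int_\Omega|v_\omega-\bar v_E|\,dx\le C(\sqrt\varepsilon+\sqrt t)$. Together with (3) and (4), and after enlarging $\varpi$, this yields
$$\int_0^\infty\Pi\,dt\ge\int_0^1e^{-kt}\Pi\,dt\ge I-\frac\varepsilon\lambda\Big(\int_0^\infty e^{-t}\varpi(\varepsilon t/\lambda)\,dt+C\sqrt\varepsilon\Big).\tag{12}$$

We let $\lambda\to0$ so slowly that the error in (12) is $o(\varepsilon)$. Under (A3), with $\phi=f$, we take $\lambda=L^{-4}$, and the error is $O(\varepsilon\gamma^{-c})$. In either case $I\le C\varepsilon$.

*Step 2: the captured flux.* Let $u=(\bar A_E+k)^{-1}\phi>0$ and $\nu=\gamma\chi_Eu$. Then
$$(-d\Delta+k)u=\phi-\nu,\qquad I=d\|\nabla u\|^2+k\|u\|^2+\gamma^{-1}\|\nu\|^2 .$$
For $\psi\in C_c^\infty(\mathbb R^2)$, the Cauchy–Schwarz inequality gives
$$\Big|\int\psi(\phi-\nu)\Big|\le I^{1/2}\big(d\|\nabla\psi\|^2+k\|\psi\|^2\big)^{1/2}\le C_\psi\sqrt\lambda .$$
Both $\nu$ and $\phi$ vanish outside $\Omega$, so
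$$\nu\,dx\rightharpoonup\phi\,dx,\qquad\int\nu=\int\phi+O(\sqrt\lambda).\tag{13}$$
Writing $(-d\Delta+k)^{-1}$ as an integral of heat kernels and using (2), we get
$$\frac I\varepsilon=\frac{\|\nu\|^2}{\gamma\varepsilon}+\frac\pi L\int_0^\infty e^{-\pi\lambda t/L}\Phi(t)\,dt,\qquad\Phi(t)=\langle\nu-\phi,G_{qt}*(\nu-\phi)\rangle\ge0.\tag{14}$$
This has the form of the Debye–Hückel energy used for charged drops in [13].

*Step 3: one component at a time.* By [1], $E$ splits into at most countably many indecomposable components $E_i$, whose perimeters add up to $\operatorname{Per}(E)$. In the plane, the essential diameter of each is at most half its perimeter. Write
$$\operatorname{Per}(E_i)=2\pi Rz_i,\qquad\int_{E_i}\nu=qs_i .$$
Then $\operatorname{Per}(E)=\varepsilon q\sum z_i$.

Choose a density point $x_i$ of $E_i$, and put $\hat E_i=(E_i-x_i)/R$. Let $\nu_i$ be the probability density on $\hat E_i$ obtained by rescaling $\nu\chi_{E_i}$. The Cauchy–Schwarz inequality, the isoperimetric inequality and the diameter bound give
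$$\iota_i:=\pi z_i^2\int\nu_i^2\ge\frac{\pi z_i^2}{|\hat E_i|}\ge1,\qquad e_i:=-\iint\log|x-x'|\,\nu_i(x)\nu_i(x')\ge-\log(\pi z_i).\tag{15}$$

Fix $\tau\in(0,1]$. For $t\le\tau$ we discard the interactions between different components, which are nonnegative:
$$\Phi(t)\ge\sum_i\langle\nu\chi_{E_i},G_{qt}*(\nu\chi_{E_i})\rangle-2\|\phi\|_\infty\int\nu .$$
By (7), $2\pi q\int_0^\tau G_{qt}(x)dt\ge\log(\sqrt q/|x|)+c_\tau$. Inserting this in (14) and using (2), we obtain
$$\frac I\varepsilon\ge q\sum_i\zeta_i\frac{s_i^2}{z_i}+\frac\pi L\int_\tau^\infty e^{-\pi\lambda t/L}\Phi\,dt-\frac{C\tau}L,\tag{16}$$
where $C$ does not depend on $\tau$, and
$$\zeta_i=\frac12\Big(\frac{\iota_i}{z_i}+g_iz_i\Big),\qquad g_i=e^{-\pi\lambda/L}\Big(1+\frac{b+c_\tau+e_i}L\Big).$$

Since $z_i\le C/q$, we have $\log z_i\le(\frac23+o(1))L$. Hence $g_i\ge\frac14$ for all $i$ when $\gamma$ is large. Since $b\to\infty$, we also have $g_i\ge1$ whenever $z_i\le16$ and $\gamma$ is large. Consequently
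$$\zeta_i\ge2\quad\text{if }z_i>16,\qquad\zeta_i\ge1+\frac{(z_i-1)^2+\iota_i-1}{2z_i}\quad\text{if }z_i\le16.\tag{17}$$
In particular $\zeta_i\ge1$, and
$$\zeta_i\frac{s_i^2}{z_i}+z_i=2s_i+\Delta_i,\qquad\Delta_i:=\frac{(s_i-z_i)^2+(\zeta_i-1)s_i^2}{z_i}\ge0.\tag{18}$$

Now take $\phi=f$ and $\tau=1$. From (11)–(13), (16) and (18),
$$\frac{\tilde J(\omega)}{\beta\varepsilon}\ge2F+q\sum_i\Delta_i-o(1).\tag{19}$$
This proves Theorem 1.1. ∎

## 3. Shape of the optimal regions

*Proof of Theorem 1.2.* For $0<\delta<1$, call $i$ *good* if $|s_i-1|$, $|z_i-1|$ and $\iota_i-1$ are all at most $\delta$, and *bad* otherwise. We claim that
$$\Delta_i\ge c(\delta)(s_i+z_i)\qquad\text{for bad }i,\tag{20}$$
where $c(\delta)>0$ depends only on $\delta$.

Suppose that $|z_i-1|>\delta/3$ or $\iota_i-1>\delta$. Then (17) bounds $\zeta_i-1$ from below, so the numerator of $\Delta_i$ is at least $c(\delta)(s_i+z_i)^2$. In the remaining case $|z_i-1|\le\delta/3$ and $|s_i-1|>\delta$, and the same lower bound holds for $(s_i-z_i)^2$. This proves (20).

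For an asymptotically optimal family, (19) gives $q\sum\Delta_i\to0$. We can therefore let $\delta=\delta_\gamma\to0$ so slowly that
$$q\sum_{\rm bad}(s_i+z_i)\to0,\qquad c(\delta_\gamma)\ge L^{-1/2}.\tag{21}$$
All components have diameter $O(\varepsilon)$. By (13) and (21),
$$q\sum_{\rm good}\delta_{x_i}\rightharpoonup f\,dx,\qquad q\sum_iz_i\delta_{x_i}\rightharpoonup f\,dx.\tag{22}$$

It follows that $\operatorname{Per}(E)\sim\varepsilon F$. By (12) and (16), also $\int\Pi\,dt\ge\varepsilon(F-o(1))$. The total cost is $(2+o(1))\beta\varepsilon F$, so (11) forces
$$\operatorname{Per}(\omega)\sim\varepsilon F,\qquad\int_0^\infty\Pi\,dt\sim\varepsilon F .$$
By the choice of $U$, the set $\omega\setminus E$ then has perimeter $o(\varepsilon)$.

For good $i$, the sets $\hat E_i$ have bounded diameter and perimeter $2\pi+o(1)$. By (15), their area is $\pi+o(1)$. Compactness in $BV$ and the equality case of the isoperimetric inequality show that they are uniformly $L^1$-close to unit discs. We move each good $x_i$, by $O(R)$, to the centre of the corresponding disc.

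By (22), only $o(1/q)$ good centres lie within $3\sqrt\varepsilon$ of $\partial\Omega$. The other good components stay away from $\partial U$, so they are components of $\omega$. Numbering them $E_1,\dots,E_N$ completes the proof. ∎

**Remark.** For good $i$ we have
$$\big\|\nu_i-\chi_{\hat E_i}/|\hat E_i|\big\|^2=\int\nu_i^2-\frac1{|\hat E_i|}\le\frac{\iota_i-1}{\pi z_i^2}\to0 .$$
The logarithm is locally square integrable, and the mean of $-\log|x-x'|$ over pairs of points of the unit disc is $\frac14$. Hence
$$e_i=\tfrac14+o(1)\quad\text{uniformly over good }i.\tag{23}$$

We can now measure the effect of solving $(\mathbf P)$ in place of $(\tilde{\mathbf P})$. Put $f_K=(\theta p_0B^*K/\beta)^{1/2}$.

**Theorem 3.1.** *Assume (A1), (A2) and $h_0\le K$. If $(\omega_\gamma)$ is asymptotically optimal for $(\mathbf P)$, then*
$$\lim_{\gamma\to\infty}\frac{\tilde J(\omega_\gamma)}{\inf\tilde J}=1+\frac1{2F}\int_{\{f_K>0\}}\frac{(f_K-f)^2}{f_K}\,dx .$$

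*Proof.* Let $\Pi_K=\frac\theta\beta\int K\,By\,dx$. The proof of Theorem 1.2, applied to $(\mathbf P)$, gives $q\sum z_i\delta_{x_i}\rightharpoonup f_K\,dx$ and
$$\operatorname{Per}(\omega_\gamma)\sim\int_0^\infty\Pi_K\,dt\sim\varepsilon\int f_K .$$
By comparison, $h\le K$ and $p\le y$. Hence $0\le\Pi\le\Pi_K$ and $f\le f_K$.

Steps 1–3 of the lower bound apply to $\Pi$ with $\phi=f$, and to $\Pi_K-\Pi$ with $\phi=(f_K^2-f^2)^{1/2}$. The sets $E_i$ do not depend on $\phi$. For $\psi\in C_c^\infty(\mathbb R^2)$ we have $s_i^2/z_i\ge2\psi(x_i)s_i-\psi(x_i)^2z_i$. So (13) and (16) give
$$\liminf\frac I\varepsilon\ge\sup_\psi\int(2\psi\phi-\psi^2f_K)\,dx=\int_{\{f_K>0\}}\frac{\phi^2}{f_K}\,dx,$$
a bound which is trivial if $\phi\equiv0$.

By (12), we obtain lower bounds for $\varepsilon^{-1}\int\Pi\,dt$ and $\varepsilon^{-1}\int(\Pi_K-\Pi)\,dt$. They add up to $\int f_K$, which is the limit of the sum. Both are therefore limits, and
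$$\frac{\tilde J(\omega_\gamma)}{\beta\varepsilon}\to\int_{\{f_K>0\}}\Big(\frac{f^2}{f_K}+f_K\Big)dx .$$
Dividing by $2F$ gives the result. ∎

**Remark.** Under these assumptions, the linearization is harmless to leading order exactly when $p_0B^*(K-h_0)=0$ a.e. For $h_0=\eta K$ with $0<\eta\le1$, the limit equals $(1+\eta)/(2\sqrt\eta)$, which is unbounded as $\eta\to0$.

## 4. Arrangement of the discs

We prove Theorem 1.3. The upper bound is (10). For the other statements, let $(\omega_\gamma)$ be sharply optimal. We keep the notation above, with $\phi=f$ and $\lambda=L^{-4}$.

*Step 1: the energy of the components.* Fix $\tau\in(0,1)$. We have $\zeta_i\ge\sqrt{g_i}$ and $b^2/L\to0$. For good $i$, (23) therefore gives
$$\zeta_i\frac{s_i^2}{z_i}+z_i\ge2s_ig_i^{1/4}=s_i\Big(2+\frac{b+c_\tau+\frac14+o(1)}{2L}\Big).$$
For bad $i$, (18), (20) and (21) give the larger bound $s_i(2+L^{-1/2})$. By (13), $q\sum s_i=F+O(L^{-2})$. Hence (11), (12) and (16) imply
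$$2L\Big(\frac{\tilde J(\omega_\gamma)}{\beta\varepsilon}-2F\Big)\ge\Big(b+c_\tau+\frac14\Big)F+(2\pi-o(1))\int_\tau^{1/\tau}\Phi\,dt-C\tau-o(1).\tag{24}$$
Comparison with (10) shows that the integral is bounded for fixed $\tau$. We may thus replace $2\pi-o(1)$ by $2\pi$.

*Step 2: the Gaussian energy of the centres.* Define
$$\mathcal E_\gamma(t)=q^2\sum_{i,j=1}^NG_{qt}(x_i-x_j),\qquad\mathcal E(t)=\int_\Omega f^2\,\Theta(tf)\,dx .$$
We claim that for every open $V\subset\Omega$ and every $t>0$,
$$\liminf\;q^2\sum_{x_i,x_j\in V}G_{qt}(x_i-x_j)\ge\int_Vf^2\,\Theta(tf)\,dx.\tag{25}$$

Fix a square $Q\subset V$ and $\eta>0$. Repeat the centres lying in $Q$ periodically, with period $1+\eta$ times the side of $Q$. By (22), $q$ times the density of this set tends to $m=(1+\eta)^{-2}|Q|^{-1}\int_Qf$. Different copies are a fixed distance apart, so their interaction is exponentially small in $1/q$.

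By (U), the pairs in $Q$ contribute at least $m\,\Theta(mt)\int_Qf-o(1)$. Let $\eta\to0$, sum over finitely many disjoint squares, and exhaust $V$ by small squares. This proves (25).

*Step 3: the lower bound.* The estimates in this step are uniform for $t$ in compact subsets of $(0,\infty)$. Since $f$ is uniformly continuous on $\Omega$ and zero outside, $G_{qt}*f\le f+o(1)$ uniformly on $\Omega$. Also $\langle f,G_{qt}*f\rangle\to\int f^2$. With (13), this gives
$$\Phi(t)\ge\langle\nu,G_{qt}*\nu\rangle-\int f^2-o(1).$$

Put $\eta_\gamma=R/\sqrt q\to0$. For $x\in E_i$, $x'\in E_j$ and $i,j\le N$, we have
$$|x-x'|^2\le(1+\eta_\gamma)|x_i-x_j|^2+C\eta_\gamma q .$$
Keeping only these components, for which $s_i\to1$ uniformly, we find
$$\Psi_\gamma(t):=\Phi(t)+\int f^2-\mathcal E(t)\ \ge\ (1-o(1))\,\mathcal E_\gamma\Big(\frac t{1+\eta_\gamma}\Big)-\mathcal E(t)-o(1).\tag{26}$$

The function $t\mathcal E_\gamma(t)$ is nondecreasing and $\mathcal E$ is continuous. So (25) gives $\liminf\Psi_\gamma\ge0$ pointwise. Since $\Psi_\gamma\ge-\mathcal E$, the negative part of $\Psi_\gamma$ tends to zero in $L^1_{\rm loc}(0,\infty)$.

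The Green function of $\mathbb R^2/\Lambda$ is $\int_0^\infty(\sum_nG_t(x-n)-1)\,dt$. By (7),
$$W=\lim_{\tau\to0}\Big(c_\tau+2\pi\int_\tau^\infty(\Theta-1)\,dt\Big).\tag{27}$$
Therefore, as $\tau\to0$,
$$
\begin{aligned}
c_\tau F+2\pi\int_\tau^{1/\tau}\Big(\mathcal E-\int f^2\Big)dt&=\int_\Omega f\Big(c_{\tau f}-\frac12\log f+2\pi\int_{\tau f}^{f/\tau}(\Theta-1)\,dt\Big)dx\\
&\longrightarrow WF-\frac12\int_\Omega f\log f\,dx .
\end{aligned}
$$
Thus (24) becomes
$$2L\Big(\frac{\tilde J(\omega_\gamma)}{\beta\varepsilon}-2F\Big)\ge\Xi(W)+2\pi\int_\tau^{1/\tau}\Psi_\gamma\,dt-o_\tau(1)-o(1),\tag{28}$$
where $o_\tau(1)$ is independent of $\gamma$ and vanishes as $\tau\to0$. Letting $\gamma\to\infty$ and then $\tau\to0$ proves the lower bound in (b).

For (a), note that the inequality in (U) is elementary if $\Theta(t)$ is replaced by $\max\{1,(4\pi t)^{-1}\}$. The first bound follows from Poisson summation, and the second from the term $x'=x$. With this replacement the right side of (27) equals $W_0$, and the argument above proves (a).

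*Step 4: the lattice.* By (10) and (28), $\limsup\int_\tau^{1/\tau}\Psi_\gamma\,dt\le o_\tau(1)$. Since the negative part of $\Psi_\gamma$ tends to zero, we conclude that $\Psi_\gamma\to0$ in $L^1_{\rm loc}(0,\infty)$.

Average (26) over a short interval to the right of a given $t$, and use the monotonicity of $t\mathcal E_\gamma(t)$. This gives $\limsup\mathcal E_\gamma(t)\le\mathcal E(t)$. Together with (25), the portmanteau theorem now shows that
$$q^2\sum_{i,j}G_{qt}(x_i-x_j)\,\delta_{x_i}\rightharpoonup f^2\,\Theta(tf)\,dx .$$
That is, for all $\psi\in C(\overline\Omega)$ and $t>0$,
$$q\sum_{i,j}\psi(x_i)\,e^{-|x_i-x_j|^2/4qt}\to\int_\Omega\psi f\sum_{n\in\Lambda}e^{-|n|^2/4tf}\,dx .$$

By the continuity theorem for Laplace transforms, the exponential may be replaced by any compactly supported continuous function of $|x_i-x_j|^2/q$. By the Stone–Weierstrass theorem, this function may also depend continuously on $x_i$. Put $\xi_{ij}=\sqrt{f(x_i)/q}\,|x_i-x_j|$. We obtain
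$$\frac1N\sum_{i\ne j}\psi(\xi_{ij})\to\sum_{n\in\Lambda\setminus\{0\}}\psi(|n|)\qquad\text{for all }\psi\in C_c([0,\infty)).\tag{29}$$
Lemma 3 completes the proof. ∎

## 5. Final remarks

The regions built in Section 2 eradicate the predators exponentially fast, at a rate of at least $c/\varepsilon$. The savings from a higher elimination rate are nevertheless slow: asymptotically, $\gamma$ must be multiplied by $16$ to halve the cost. In the SIR reading of (1), the optimal intervention consists of many equal treatment sites. Their density is proportional to the square root of the initial rate of infections caused by the local infectives.

The lower bound uses only an arbitrarily short initial time interval. All the results therefore hold for any fixed finite horizon, and can be compared with the mollified level set problem (RC) of [3].

That problem replaces $\chi_\omega$ by $H_\sigma(\varphi)$, where $\varphi$ is any smooth function and $H_\sigma$ takes every value in $(0,1)$. A constant $\varphi$ with $H_\sigma(\varphi)=\gamma^{-1/2}$ has no perimeter cost and gives $\|y(t)\|\le e^{(C-\sqrt\gamma)t}\|p_0\|$. Its total cost is $O(\gamma^{-1/2})$. Hence, whatever the choice of $\sigma>0$, Theorem 1.1 gives
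$$\frac{\inf(\mathbf P)}{\inf(\mathbf{RC})}\ge c\,(\gamma\log\gamma)^{1/4}\qquad\text{for large }\gamma .$$

Our geometric statements concern most of the perimeter and most of the centres. They do not exclude exceptional components or lattice defects, and the orientation of the lattice may vary across $\Omega$. We have not proved that every component of an exact minimizer is close to a disc.

## 6. Appendix

**Lemma 1.** *Estimates (3)–(6) hold. Under (A3), and for $\phi=f$, one can take $\varpi(t)\le Ct^c$.*

*Proof.* The kernel of $e^{-tA_\omega}$ lies between $0$ and the kernel $k_t$ of the Neumann semigroup $e^{td\Delta}$. The latter is symmetric and has mass one. By the Cauchy–Schwarz inequality,
$$\|e^{-tA_\omega}\phi-\phi v_\omega\|^2\le\iint k_t(x,x')|\phi(x)-\phi(x')|^2=2\langle\phi,\phi-e^{td\Delta}\phi\rangle.\tag{30}$$
The right side is independent of $\gamma$ and $\omega$, and tends to zero with $t$. The same argument on $\mathbb R^2$ gives (3).

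The maximum principle gives $0\le h\le\max\{\|h_0\|_\infty,\|r/\rho\|_\infty\}$. Testing the predator equation with $p$ then yields $\|p(t)\|\le e^{(C-\mu(\omega))t}\|p_0\|$, which implies (5).

For $t\le1$, Duhamel's formula gives
$$\|p(t)-e^{-tA_\omega}p_0\|+\|h(t)-e^{td_1\Delta}h_0\|\le Ct .$$
Since $\Pi=\frac\theta\beta\langle B^*h,p\rangle$, estimate (4) follows from (30) with $\phi=p_0$ and from $e^{td_1\Delta}h_0\to h_0$ in $L^2$.

A Hölder continuous function on $\overline\Omega$ belongs to $H^s(\Omega)$ for small $s>0$, and its zero extension belongs to $H^s(\mathbb R^2)$. Under (A3), the semigroup errors above are therefore $O(t^c)$.

For (6), let $\delta=\operatorname{dist}(x,\partial U)$. The difference $z=v_\omega-\bar v_E$ solves $\partial_tz-d\Delta z+\gamma\chi_\omega z=0$ in $D(x,\delta)$, vanishes initially, and satisfies $|z|\le1$. It suffices to compare $\pm z(x',t)$ with the supersolution $(|x'-x|^2+4d\,t)/\delta^2$. ∎

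**Lemma 2.** *Let $m$ range over a compact subset of $(0,\infty)$, and let $Y=\mathbb R^2/\sqrt{q/m}\,\Lambda$. If $-d\Delta w+\gamma\chi_{D(0,R)}w=1$ on $Y$, then for large $\gamma$*
$$m^2\int_Yw\le\varepsilon q\Big(1+\frac{b+\frac14+W-\frac12\log m}{2L}+C\gamma^{-c}\Big).$$

*Proof.* Put $u=mw$, $D=D(0,R)$ and $\nu=q\chi_D/(\pi R^2)$. Then $m-\nu$ has mean zero on $Y$, and
$$2\int mu=2\int\nu u+2\int(m-\nu)u\le\gamma\int_Du^2+d\|\nabla u\|^2+\frac{\|\nu\|^2}\gamma+\frac1d\langle\nu-m,(-\Delta)^{-1}(\nu-m)\rangle .$$
The first two terms on the right add up to $\int mu$. The mean-zero Green function of $Y$ is
$$\frac1{2\pi}\Big(\log\frac{\sqrt{q/m}}{|x|}+W+O(|x|^2/q)\Big).$$
Hence
$$m^2\int_Yw\le\frac{q^2}{\pi\gamma R^2}+\frac{q^2}{2\pi d}\Big(\log\frac{\sqrt{q/m}}R+\frac14+W+O(R^2/q)\Big),$$
and (2) gives the claim. ∎

The last lemma uses the familiar counting of nearest neighbours (compare [17]). For uniqueness of $\Lambda$ among periodic universal optimizers, see [8].

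**Lemma 3.** *If $f$ is continuous and positive on $\overline\Omega$, then (29) implies the lattice statement of Theorem 1.3(b).*

*Proof.* The two smallest nonzero lengths in $\Lambda$ are $\xi_0$, attained six times, and $\sqrt3\,\xi_0$. Fix a small $\eta>0$. Call $j$ a *neighbour* of $i$ if $|\xi_{ij}-\xi_0|<\eta$. Call $i$ *regular* if every $j\ne i$ with $\xi_{ij}\le\frac32\xi_0$ is a neighbour of $i$.

By (29), there are $6N+o(N)$ ordered pairs of neighbours, and $o(N)$ other pairs $i\neq j$ with $\xi_{ij}\le\frac32\xi_0$. In particular, all but $o(N)$ indices are regular.

We next show the following.

$(*)$ For fixed $M$, a set $Z$ of $o(N)$ indices takes part in only $o(N)$ pairs with $|x_i-x_j|\le M\sqrt q$.

Tile the plane by square cells of diameter $\frac12\xi_0\sqrt{q/\max f}$, and let $N_c$ be the number of centres in the cell $c$. Then $\sum N_c(N_c-1)=o(N)$. Since $N_c^2\le1+2N_c(N_c-1)$, the sum of $N_c^2$ is $O(N)$ over all occupied cells, and $o(N)$ over the cells meeting $Z$. Each cell has boundedly many cells within distance $M\sqrt q$, so $(*)$ follows from the Cauchy–Schwarz inequality.

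By $(*)$, all but $o(N)$ indices are regular and have only regular neighbours. Such an index has at most six neighbours. Indeed, among seven neighbours two would subtend an angle of at most $2\pi/7$. For small $\eta$ and large $\gamma$, this contradicts their regularity, because $f$ is uniformly continuous.

By $(*)$, the remaining indices contribute $o(N)$ pairs. The total $6N+o(N)$ therefore forces all but $o(N)$ indices to be regular with exactly six neighbours. Applying $(*)$ once more, we see that for all but $o(N)$ indices $i$, this holds at every centre within $M\sqrt q$ of $x_i$. Let $\eta\to0$ and $M\to\infty$ slowly enough that the exceptional set remains $o(N)$.

Around the other indices, the rescaled configurations are uniformly separated on bounded sets. Any limit is a set containing $0$, with mutual distances at least $\xi_0$, in which each point has six others at distance $\xi_0$. These six must form a regular hexagon, so the set contains a rotation of $\Lambda$. Every point of the plane lies within $\xi_0/\sqrt3$ of that lattice, so the set contains nothing else. ∎
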